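\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide,tikz}

\newcommand{\imp}{\rightarrow}
\newcommand{\et}{\wedge}
\newcommand{\vel}{\vee}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\widehat{K}}
\newcommand{\C}{\mathcal C}
\newcommand{\model}{\mathcal M}
\newcommand{\F}{\mathsf F}
\newcommand{\Sfive}{\ensuremath{\mathbf{S5}^\top}}
\renewcommand{\qedsymbol}{\ensuremath{\dashv}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Innocent Until Proven False \\
A short soundness proof for \Sfive\ on impure simplicial complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Ditmarsch and Kuznets interpreted epistemic logic on impure simplicial
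complexes, with a third truth value for formulas that are undefined because
processes have crashed. They proved that their axiomatization \Sfive\ is sound.
We give a short, self-contained proof of that theorem by keeping track of where
formulas are false. On these sets of simplices, knowledge acts as an operator
that preserves unions. One inclusion then accounts for both the modified modus
ponens and the modified distribution axiom, and one equation accounts for
locality and both introspection axioms. We also give a single short proof that
their two translations between simplicial models (evaluated in facets) and local
epistemic models (with a live agent in every state) preserve definability and
truth.
\end{abstract}

\section{Introduction}

A simplicial complex can describe the possible states of a distributed system.
Its vertices are local states of processes, and its simplices are the sets of
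local states that can occur together \cite{HKR}. Goubault, Ledent and Rajsbaum
\cite{GLR21} interpreted epistemic logic on complexes in which every maximal
simplex has a vertex for every process. If processes may crash, some of those
vertices are missing, and the complex may be impure.

For such complexes van Ditmarsch and Kuznets \cite{vDK}, extending \cite{vD},
developed a semantics in which formulas are true, false, or undefined. Modus
ponens and the distribution axiom {\bf K} both fail in it. Their system \Sfive\
repairs both by weakening a conclusion $\psi$ to $\phi^\top\imp\psi$, where
$\phi^\top$ is a valid formula that is defined exactly where $\phi$ is. Their
main theorem states that \Sfive\ is sound.

\begin{example}
The following model is the counterexample to {\bf K} from \cite{vDK}. A label
$1_b$ marks a vertex of agent $b$ where her variable $p_b$ is true, $0_b$ marks
one where it is false, and likewise for $a$ and $c$.
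\begin{center}
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1pt}]
\filldraw[fill=gray!25] (0,0) -- (1.8,-.9) -- (1.8,.9) -- cycle;
\draw (-2,0) -- node[above] {$X$} (0,0);
\node[v] at (-2,0) {$1_b$};
\node[v] at (0,0) {$0_a$};
\node[v] at (1.8,-.9) {$0_b$};
\node[v] at (1.8,.9) {$1_c$};
\node at (1.2,0) {$Y$};
\end{tikzpicture}
\end{center}
Neither $p_c$ nor $p_c\imp\neg p_b$ is false anywhere in this model. In $X$,
where $c$ is dead, both are undefined. Yet $\neg p_b$ is false in $X$. Now
$K_a\phi$ is false precisely when $\phi$ is false in some simplex with the same
$a$-vertex. So $K_a\neg p_b$ is false in $X$, while $K_ap_c$ and
$K_a(p_c\imp\neg p_b)$ are not. Thus {\bf K} fails because modus ponens fails in
a simplex that $a$ considers possible. If we weaken $\neg p_b$ to
$(p_c\vel\neg p_c)\imp\neg p_b$, which is undefined in $X$, both failures
disappear.
\end{example}

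\paragraph*{Our results.}
We turn this observation into a proof of the soundness theorem, for all
simplicial models and all simplices as points of evaluation. Let $\F(\phi)$ be
the set of simplices where $\phi$ is false, and let $\Diamond_aU$ be the set of
simplices sharing an $a$-vertex with a member of $U$. The proof rests on
\[ \F(K_a\phi)=\Diamond_a\F(\phi). \]
The truth condition for $K_a\phi$ has an existential and a universal part, each
involving definability. This falsity condition has one part and no side
condition, and it is all that soundness requires. The proof uses no result from
the literature. As a by-product, we shorten the proof of the correspondence with
Kripke models in \cite{vDK}, for models with a live agent in every state.

\paragraph*{Survey of related works.}
The same semantics is studied further in \cite{RvDK,vDKR,BvDKR}, and a two-valued
alternative in \cite{GLR22}. Apart from \cite{vDK}, the closest work is
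\cite{RvDK}, which gives a complete axiomatization and already records the
falsity condition above. Our contribution is the argument that makes this
condition carry the soundness proof. Section~\ref{sec.comparison} gives detailed
credits.

\paragraph*{Outline of our contribution.}
Section~\ref{sec.prelim} fixes the language and the models.
Sections~\ref{sec.falsity} and~\ref{sec.axioms} contain the semantics and the
entire soundness proof. Section~\ref{sec.kripke}, which that proof does not need,
treats Kripke models. Sections~\ref{sec.comparison} and~\ref{sec.further} discuss
earlier work and completeness.

\section{Technical preliminaries: simplicial models}\label{sec.prelim}

The language, models, semantics and axioms are those of \cite{vDK}. Let $A$ be a
finite set of agents, with pairwise disjoint countable sets $P_a$ of variables
for $a\in A$.

\begin{definition}[Language]
Formulas are given by
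$\phi ::= p_a \mid \neg\phi \mid (\phi\et\phi) \mid \M_a\phi$,
for $a\in A$ and $p_a\in P_a$. We put $\phi\vel\psi:=\neg(\neg\phi\et\neg\psi)$,
$\phi\imp\psi:=\neg(\phi\et\neg\psi)$, and $K_a\phi:=\neg\M_a\neg\phi$.
Implication associates to the right.
\end{definition}

\begin{definition}[Simplicial model]
In a \emph{simplicial model} $\C=(C,\chi,\ell)$, the \emph{complex} $C$ is a
non-empty family of non-empty finite sets, closed under non-empty subsets. Its
members are \emph{simplices}, the maximal ones are \emph{facets}, and their
elements are \emph{vertices}. The map $\chi$ colours vertices with agents and is
injective on each simplex. The valuation $\ell$ gives each vertex $v$ a set
$\ell(v)\subseteq P_{\chi(v)}$, and $\ell(X):=\bigcup_{v\in X}\ell(v)$.
\end{definition}

For $X,Y\in C$ we write $X\sim_aY$ if $a\in\chi(X\cap Y)$. A simplex has at most
one vertex of colour $a$, and only that vertex carries variables from $P_a$.
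Therefore:
\begin{equation}\label{eq.frame}
\begin{array}{l}
{\sim_a}\text{ is symmetric and transitive;}\\
X\sim_aX\text{ iff }a\in\chi(X);\\
X\sim_aY\text{ implies }\ell(X)\cap P_a=\ell(Y)\cap P_a.
\end{array}
\end{equation}
For $U\subseteq C$, let
$\Diamond_aU:=\{X\in C\mid X\sim_aY\text{ for some }Y\in U\}$. The operator
$\Diamond_a$ preserves inclusions, unions, and the empty set.

\section{Falsity on impure simplicial models}\label{sec.falsity}

We fix an arbitrary simplicial model and omit it from the notation.

\begin{definition}[Definability and satisfaction]\label{def.sem}
The relations $X\bowtie\phi$ ($\phi$ is \emph{defined} in $X$) and
$X\models\phi$ ($\phi$ is \emph{true} in $X$) are given, for $X\in C$, by:
\[\begin{array}{l|l|l}
\phi & X\bowtie\phi\text{ iff} & X\models\phi\text{ iff}\\ \hline
p_a & a\in\chi(X) & a\in\chi(X)\text{ and }p_a\in\ell(X)\\
\neg\psi & X\bowtie\psi & X\bowtie\psi\text{ and }X\not\models\psi\\
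\psi\et\theta & X\bowtie\psi\text{ and }X\bowtie\theta
  & X\models\psi\text{ and }X\models\theta\\
\M_a\psi & Y\bowtie\psi\text{ for some }Y\sim_aX
  & Y\models\psi\text{ for some }Y\sim_aX
\end{array}\]
A formula is \emph{valid} if, in every model, it is true in every simplex where
it is defined.
\end{definition}

Call $\phi$ \emph{false} in $X$ if it is defined and not true there, that is, if
$X\models\neg\phi$. Let $\F(\phi)$ be the set of such $X$. Then $\phi$ is valid
iff $\F(\phi)=\emptyset$ in every model. We say that $X$ and $Y$ \emph{agree on}
$\phi$ if it is defined in both or neither, and true in both or neither.

\begin{lemma}\label{lem.bool}
A formula built from $\phi_1,\dots,\phi_n$ with $\neg$ and $\et$, using each of
them, is defined in $X$ iff all $\phi_i$ are. In that case it is evaluated in $X$
by its classical truth table.
\end{lemma}
\begin{proof}
The first claim iterates the $\bowtie$ clauses for $\neg$ and $\et$. So within a
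defined combination the requirement $X\bowtie\psi$ in the $\models$ clause for
$\neg$ is always met. Without that requirement the clauses for $\neg$ and $\et$
are classical.
\end{proof}

In particular, $\phi_1\imp\dots\imp\phi_n\imp\psi$ is false exactly where $\psi$
is false and every $\phi_i$ is defined and not false. A disjunction is false
exactly where both disjuncts are.

\begin{lemma}\label{lem.false}
$\F(K_a\phi)=\Diamond_a\F(\phi)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.bool}, $\neg\M_a\neg\phi$ is false in $X$ iff $\M_a\neg\phi$ is
defined and true in $X$. It is true iff $Y\models\neg\phi$ for some $Y\sim_aX$,
and such a $Y$ also shows that it is defined.
\end{proof}

Call the formulas $p_a$ and $\M_a\psi$ and their negations \emph{$a$-local}. Note
that $K_a\phi$ is $a$-local.

\begin{lemma}\label{lem.local}
Let $\alpha$ be $a$-local. Then $(i)$ $X\bowtie\alpha$ implies $X\sim_aX$;
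$(ii)$ if $X\sim_aY$, then $X$ and $Y$ agree on $\alpha$; and
$(iii)$ $\F(K_a\alpha)=\F(\alpha)$.
\end{lemma}
\begin{proof}
For $p_a$, items $(i)$ and $(ii)$ follow from \eqref{eq.frame}. The clauses for
$\M_a\psi$ mention $X$ only through the set $\{Z\mid Z\sim_aX\}$. By symmetry and
transitivity, this set is empty unless $X\sim_aX$, and it is the same for $X$ and
$Y$ if $X\sim_aY$. Negation preserves $(i)$ and $(ii)$. Finally, $(i)$ gives
$\F(\alpha)\subseteq\Diamond_a\F(\alpha)$ and $(ii)$ gives the converse, so
$(iii)$ follows from Lemma~\ref{lem.false}.
\end{proof}

\section{Axiomatization}\label{sec.axioms}

\begin{definition}[Axiomatization \Sfive]
Put $p_a^\top:=p_a\vel\neg p_a$, $(\neg\phi)^\top:=\phi^\top$,
$(\phi\et\psi)^\top:=\phi^\top\et\psi^\top$, and
$(\M_a\phi)^\top:=\M_a\phi^\top$. The axioms and rules of \Sfive\ are:
\[\begin{array}{l|l}
\mathbf{Taut} & \text{every substitution instance of a propositional tautology}\\
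\mathbf{L} & K_ap_a\vel K_a\neg p_a\\
\mathbf{K}^\top & K_a(\phi\imp\psi)\imp K_a\phi\imp K_a(\phi^\top\imp\psi)\\
\mathbf{T} & K_a\phi\imp\phi\\
\mathbf{4} & K_a\phi\imp K_aK_a\phi\\
\mathbf{5} & \M_a\phi\imp K_a\M_a\phi\\
\mathbf{MP}^\top & \text{from }\phi\imp\psi\text{ and }\phi
  \text{ infer }\phi^\top\imp\psi\\
\mathbf{N} & \text{from }\phi\text{ infer }K_a\phi
\end{array}\]
\end{definition}

\begin{lemma}\label{lem.mp}
$\F(\phi^\top\imp\psi)\subseteq\F(\phi\imp\psi)\cup\F(\phi)$.
\end{lemma}
\begin{proof}
By induction, $\phi^\top$ and $\phi$ are defined in the same simplices:
$p_a\vel\neg p_a$ is defined exactly where $p_a$ is, $\bowtie$ ignores negation,
and $(\cdot)^\top$ commutes with $\et$ and $\M_a$, whose $\bowtie$ clauses
mention only $\bowtie$. So where $\phi^\top\imp\psi$ is false, $\phi$ is defined
and $\psi$ is false. If $\phi$ is not false there, then $\phi\imp\psi$ is.
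\end{proof}

\begin{theorem}[van Ditmarsch and Kuznets \cite{vDK}]\label{thm.sound}
Every formula derivable in \Sfive\ is valid.
\end{theorem}
\begin{proof}
We show that in our arbitrary model the axioms are nowhere false, and that the
rules preserve this property.
\begin{itemize}
\item For {\bf Taut}, {\bf N}, and $\mathbf{MP}^\top$, this is immediate from
Lemmas~\ref{lem.bool}, \ref{lem.false}, and~\ref{lem.mp}, respectively.

\item For $\mathbf{K}^\top$, apply $\Diamond_a$ to Lemma~\ref{lem.mp}. By
Lemma~\ref{lem.false} this gives
\[ \F(K_a(\phi^\top\imp\psi))\subseteq\F(K_a(\phi\imp\psi))\cup\F(K_a\phi). \]
So wherever the consequent is false, one of the two antecedents is false.

\item For {\bf 4}, {\bf 5}, and {\bf L}, use Lemma~\ref{lem.local}$(iii)$. The
first two have the form $\alpha\imp K_a\alpha$ with $\alpha$ $a$-local, so they
can only be false in $\F(K_a\alpha)\setminus\F(\alpha)=\emptyset$. The third can
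only be false in
$\F(K_ap_a)\cap\F(K_a\neg p_a)=\F(p_a)\cap\F(\neg p_a)=\emptyset$.

\item For {\bf T}, let $K_a\phi$ be defined and $\phi$ false in $X$. Then
$X\sim_aX$ by Lemma~\ref{lem.local}$(i)$, so
$X\in\Diamond_a\F(\phi)=\F(K_a\phi)$, and the antecedent is false as well.
\qedhere
\end{itemize}
\end{proof}

\section{Correspondence to Kripke models}\label{sec.kripke}

\begin{definition}[Local epistemic model \cite{vDK}]
Let $\model=(S,\sim,L)$ consist of a non-empty set $S$ of states, a symmetric and
transitive relation $\sim_a$ on $S$ for each agent $a$, and a set $L(s)$ of
variables for each state $s$, such that $s\sim_at$ implies
$L(s)\cap P_a=L(t)\cap P_a$. The agents \emph{alive} in $s$ form the set
$A_s:=\{a\mid s\sim_as\}$. We call $\model$ a \emph{local epistemic model} if it
is also \emph{proper}: whenever $s\neq t$, some $a\in A_s$ has $s\not\sim_at$.
\end{definition}

Formulas are interpreted as in Definition~\ref{def.sem}, reading $s$, $A_s$,
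$L(s)$ for $X$, $\chi(X)$, $\ell(X)$. The proof of Theorem~\ref{thm.sound} used
nothing about the model except \eqref{eq.frame}. It therefore also shows that
\Sfive\ is sound for these structures, proper or not.

The two translations of \cite{vDK} are as follows. The model $\kappa(\C)$ has the
facets of $\C$ as states, with $\sim_a$ and $\ell$ restricted to them. It is
proper: for distinct facets $X$ and $Y$, take the colour of a vertex in
$X\setminus Y$. Conversely, let $\model$ be a local epistemic model with
$A_s\neq\emptyset$ for all $s$. (Properness ensures this unless $|S|=1$.) Put
\[ \sigma(s):=\{([s]_a,a)\mid a\in A_s\},
\qquad\text{where }[s]_a:=\{t\mid s\sim_at\}. \]
The simplices of $\sigma(\model)$ are the non-empty subsets of the sets
$\sigma(s)$, and the vertex $([s]_a,a)$ has colour $a$ and valuation
$L(s)\cap P_a$. By construction, $\sigma(s)\sim_a\sigma(t)$ iff $s\sim_at$.
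Properness says that $\sigma(s)\not\subseteq\sigma(t)$ for $s\neq t$, so the sets
$\sigma(s)$ are exactly the facets.

\begin{lemma}\label{lem.mono}
Let $X\subseteq Y$ be simplices. If $\phi$ is defined or true in $X$, then $X$
and $Y$ agree on $\phi$.
\end{lemma}
\begin{proof}
True formulas are defined, by induction: this is built into the clauses for $p_a$
and $\neg$, and the clauses for $\et$ and $\M_a$ have the same positive form for
both relations. So $X\bowtie\phi$. Now $\phi$ is a Boolean combination of
formulas that are each $a$-local for some $a$, and defined in $X$ by
Lemma~\ref{lem.bool}. For each of them, Lemma~\ref{lem.local}$(i)$ gives
$a\in\chi(X)$, hence $X\sim_aY$, and Lemma~\ref{lem.local}$(ii)$ gives agreement.
Agreement passes to Boolean combinations.
\end{proof}

\begin{proposition}\label{prop.corr}
Let $f$ map the states of a local epistemic model onto the facets of a simplicial
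model. Suppose that $s\sim_at$ iff $f(s)\sim_af(t)$, and that
$L(s)\cap P_a=\ell(f(s))\cap P_a$ whenever $a\in A_s$. Then $s$ and $f(s)$ agree
on all formulas.
\end{proposition}
\begin{proof}
We use induction on formulas. Taking $t=s$ shows that $A_s=\chi(f(s))$, which
with the assumption on $L$ settles the variables. The Boolean cases are
immediate. If $t\sim_as$ witnesses that $\M_a\psi$ is defined (true) in $s$, then
by induction $f(t)$ does so for $f(s)$. Conversely, let $Y\sim_af(s)$ be a
witness for $f(s)$. As simplices have at most $|A|$ vertices, $Y$ lies in some
facet $f(t)$. This facet is also a witness, by Lemma~\ref{lem.mono}. By
induction, $t$ is a witness for $s$.
\end{proof}

Taking for $f$ the identity on facets, and then $\sigma$, we obtain both
directions at once.

\begin{corollary}[\cite{vDK}]
For every facet $X$, the pointed models $(\C,X)$ and $(\kappa(\C),X)$ agree on
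all formulas. So do $(\model,s)$ and $(\sigma(\model),\sigma(s))$, for every
local epistemic model $\model$ with a live agent in each state.
\end{corollary}

\section{Comparison to the literature}\label{sec.comparison}

\paragraph*{The original proof.}
In \cite[Sections 3 and 4]{vDK}, soundness is assembled from six propositions.
The modal ones establish the \emph{truth} of formulas $K_a\phi$, by showing that
$\phi$ is defined in some $a$-adjacent simplex and true in all those where it is
defined. They draw on derived truth conditions for the abbreviations and on an
induction showing that truth implies definability. For {\bf L} they also use the
monotonicity of truth, which is an eight-case simultaneous induction resting on
a further induction for the monotonicity of definability.

Our proof of Theorem~\ref{thm.sound} dispenses with the truth condition for
$K_a$, with those three inductions, and with the validity of $\phi^\top$. The
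only inductions on formulas that remain are the immediate ones in
Lemmas~\ref{lem.bool} and~\ref{lem.mp}. There are also fewer arguments to make.
Axiom $\mathbf{K}^\top$ is the image of $\mathbf{MP}^\top$ under $\Diamond_a$,
and {\bf 4}, {\bf 5}, and {\bf L} come from a single equation.

\paragraph*{Later work on impure complexes.}
Randrianomentsoa, van Ditmarsch and Kuznets \cite{RvDK} prove soundness and
completeness for a different system, $\mathbf{S5}^{\bowtie}$. Their development
keeps the two-part truth condition and the monotonicity lemma, and adds a theory
of definability consequence. The embedding into two-valued semantics in
\cite{vDKR} offers another route to validities, but one must first define two
translations by mutual recursion and prove them correct. We know of no earlier
proof of Theorem~\ref{thm.sound} along the present lines.

The individual ingredients do have antecedents. Lemma~\ref{lem.false} is stated
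pointwise as \cite[Corollary~2.8(d)]{RvDK}. Section~2 of that paper also reads
validity as never being false, and observes that the Boolean connectives are
classical on defined formulas. That the value of $\M_a\psi$ depends only on the
$a$-vertex is used inside proofs in \cite{vDK} and \cite{BvDKR}. The
equidefinability of $\phi$ and $\phi^\top$ and the content of
Lemma~\ref{lem.mono} are from \cite{vDK}. All of these were proved again above.

\paragraph*{Many-valued and algebraic modal logic.}
Validity as non-falsity for these propositional truth tables goes back to
Halld\'en \cite{Hallden}. Necessity as the absence of falsity is familiar from
Prior's system Q \cite{Prior}; see also \cite{Correia}. It also occurs in the
Halld\'en--Kripke models of \cite{BZ,BVZ}. There, however, $\Box\phi$ is
undefined wherever $\phi$ is, so Lemma~\ref{lem.false} would need a side
condition. Treating a modality as an operator that preserves unions is the
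method of J\'onsson and Tarski \cite{JT}, and obtaining introspection from the
fixed points of that operator is as in Halmos's monadic algebras \cite{Halmos}.

\section{Further research}\label{sec.further}

\paragraph*{Completeness.}
The converse of Theorem~\ref{thm.sound} fails if \Sfive\ is read literally. With
abbreviations unfolded, every derivable formula is an instance of a tautology or
begins with a negation, and the valid formula $\M_a(p_a\vel\neg p_a)$ is of
neither kind. It would be interesting to know whether working with falsity sets
also shortens the completeness proof for $\mathbf{S5}^{\bowtie}$ in \cite{RvDK}.

\end{document}
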